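\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Can Test-time Computation Eliminate Reproduction Bias?\\
Recovering Almost Every Expression in Quasi-polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural symbolic regression (NSR) models are trained on randomly generated expression trees, and most of their outputs are copies of training trees. Sato and Sato asked whether test-time computation can overcome this reproduction bias, and proposed building solutions from verified subtrees. We prove that a strategy of this kind solves almost every instance. Consider a random tree with $n$ operators from $\{+,-,\times,\div,\sin,\cos\}$ and at least three variables, whose constants come from a known finite vocabulary in general position. We show that (1) the expression can be recovered exactly in time $n^{O(\log n)}$ from its values at polynomially many inputs that do not depend on it, and (2) from uniformly random inputs with noisy outputs, time $\exp(\widetilde O(\sqrt n))$ suffices to find an accurate expression and a list containing the exact one. Copying the tree would require $2^{\Omega(n)}$ training examples. The proofs rest on the observation that a random expression contains many small patterns, each of which reveals the value of a hidden subtree through three data points, however deep that subtree lies.
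\end{abstract}

\section{Introduction}

Symbolic regression seeks the mathematical expression behind a set of numerical observations. Its central difficulty is that the number of expression trees is exponential in their size. Neural symbolic regression (NSR) addresses this by pre-training a Transformer on random trees \citep{biggio,kamienny}, usually drawn with the generator of \citet{lample}. The hope is that the model will learn to assemble new expressions from familiar parts.

\citet{sato} gave evidence against this hope. In one of their experiments, more than 97\% of the generated trees came from the training set, a phenomenon they named \emph{reproduction bias}. They also proved that a bounded-depth Transformer cannot always choose even the last token of an expression, unless $\mathsf{TC}^0=\mathsf{NC}^1$. As a remedy they proposed NSR-gvs, which keeps a pool of verified subtrees and builds new candidates from it. However, greater novelty did not reliably bring greater accuracy in their experiments. Their guarantee for NSR-gvs uses $O(U\log(1/\delta))$ oracle calls for a class of $U$ expressions, which is no fewer than enumeration.

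This leaves a basic question open. \emph{On the distribution that NSR models are trained on, can any test-time strategy find unseen expressions without exponential search?} The obstacle is verification. NSR-gvs scores a subtree by the fit of the complete candidates that contain it. In a random tree with $n$ operators, a typical subtree lies below about $\sqrt n$ unknown operators. There is no evident reason for a correct subtree to improve the fit while those operators are still wrong.

We show that many subtrees can be verified without knowing anything above them. Suppose that the target contains, at any depth, a subtree
\[
(h\times \ell_2+\ell_3)\div \ell_1,
\]
where $\ell_1,\ell_2,\ell_3$ are affine leaves in different variables. Near the common zero of these leaves, a tiny change of the input controls the ratios $\ell_2/\ell_1$ and $\ell_3/\ell_1$, while every other leaf stays almost constant. The output then behaves like $F(h\,\ell_2/\ell_1+\ell_3/\ell_1)$ for an unknown function $F$. Comparing the responses to the two ratios cancels $F$ and gives the value of $h$.

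We call this pattern a \emph{probe}. Probes arise by chance in a random tree, and we prove that they cut it into pieces of size $O(\log n)$. We also prove that one sufficiently accurate value identifies a subtree. The pieces can therefore be searched one after another, so their search costs add instead of multiplying.

Our contributions are the following. All of them assume that the constants come from a known finite vocabulary in general position (Assumption~\ref{as:vocab}).
\begin{itemize}
\item We recover a $1-O(1/n)$ fraction of random expressions exactly, in $n^{O(\log n)}$ bit operations, from a polynomial-size dataset with designed inputs. Three variables suffice, so each variable may occur $\Theta(n)$ times.
\item We give an $\exp(O(\sqrt n\log^4 n))$-time algorithm for random inputs and noise of constant variance.
\item We extend the quasi-polynomial bound on the number of candidates to all meromorphic unary operators, including $\tan$, $\exp$ and integer powers, under exact evaluation.
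\end{itemize}

\section{Related Work}

\begin{table}[t]
\centering\small
\caption{Guarantees for recovering a formula. The first two works handle unknown coefficients, whereas we need a finite vocabulary.}
\label{tab:related}
\begin{tabular}{lcccc}
\toprule
 & Tree shape & Repeated & Nested & Cost\\
 & & variables & $\sin,\cos$ & \\
\midrule
\citet{bshouty} & any & -- & -- & polynomial\\
\citet{gupta} & complete, alternating & \checkmark & -- & polynomial\\
\citet{sato} & any in a finite class & \checkmark & \checkmark & size of the class\\
This work & random, unknown & \checkmark & \checkmark & $n^{O(\log n)}$\\
\bottomrule
\end{tabular}
\end{table}

Test-time strategies for NSR include Monte Carlo tree search \citep{shojaee}, conditioning on prior knowledge \citep{bendinelli}, and NSR-gvs, from which we take the idea of a pool of verified subtrees. Other methods decompose the target using symmetries or separability \citep{udrescu,deng}. Empirically, recovery rates fall as expressions grow \citep{kahlmeyer}, and the general problem is NP-hard \citep{virgolin}.

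Rigorous recovery algorithms have mainly been developed for arithmetic formulas (Table~\ref{tab:related}). \citet{bshouty} learn formulas in which each variable occurs once. The closest result to ours is that of \citet{gupta}, who reconstruct random formulas from black-box evaluations. Their tree is complete, with alternating layers of sums and products, and only the affine leaves are random. Their method relies on the target being a polynomial of moderate degree. In our setting the shape and the operators are unknown, the depth is polynomial in the size, and the target is transcendental. We know of no earlier $2^{o(n)}$ recovery bound for this distribution, even with a finite vocabulary.

Several ingredients have precedents. Ratios of partial derivatives remove an unknown outer function in AI Feynman 2.0 \citep{udrescu}. Singular points expose hidden neurons in the work of \citet{fefferman} and \citet{carlini}. \citet{angluin} study learners that are allowed to inject values into internal wires, and a probe simulates such an injection using ordinary inputs. Indexing subexpressions by their values is standard in program synthesis \citep{udupa}. Our assumption on the constants follows smoothed analysis \citep{spielman}.

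\section{Problem Formulation}

\subsection{Synthetic Expression Distribution}

A \emph{template} is an ordered tree with leaves in $\{x_1,\dots,x_d\}$, binary nodes in $\{+,-,\times,\div\}$, and unary nodes in $\mathcal O_{\rm un}=\{\sin,\cos\}$. We always assume $d\ge3$. The \emph{size} of a tree is its number of nodes.

A \emph{random template with $n$ operators} is drawn in two steps.
\begin{enumerate}
\item Draw a unary--binary tree with $n\ge2$ internal nodes, with probability proportional to $\lambda^{\#\text{unary nodes}}$. Here $\lambda>0$ is fixed, and $\lambda=1$ is the uniform generator of \citet{lample}.
\item Label the nodes independently and uniformly with symbols of the appropriate kind.
\end{enumerate}
Its size is at most $2n+1$. We impose no cap on the depth and perform no simplification.

We call leaves and unary nodes \emph{units}. As in \citet{kamienny}, every unit carries an affine map. These maps come from a \emph{vocabulary} $(a_k,b_k)_{k=1}^K$. An \emph{expression} is a template whose units are marked with distinct \emph{tokens} $k\in\{1,\dots,K\}$. A leaf $x_j$ with token $k$ outputs $a_kx_j+b_k$. A unary node $u$ with token $k$ and argument $\theta$ outputs $a_ku(\theta)+b_k$.

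\begin{assumption}[Vocabulary in general position]\label{as:vocab}
The $2K$ numbers $a_k,b_k$ are independent, and each has a density bounded by $\phi\ge1$. They satisfy $1/A\le|a_k|\le A$ and $|b_k|\le A$ for a fixed constant $A\ge2$. The learner can read their digits, but does not know which tokens the target uses or where it uses them.
\end{assumption}

For example, the vocabulary may be a grid of floating-point pairs, with each number perturbed uniformly in an interval of length $1/\phi$. Our bounds for designed inputs depend on $\phi$ only through $\log\phi$, so there the perturbation may be exponentially small. Distinctness is a mild condition for large $K$: if $K\ge s^3$, then $s$ uniformly drawn tokens are distinct with probability at least $1-1/s$.

\subsection{Datasets and Exact Recovery}

Inputs lie in $\mathcal X=[-A^2-1,A^2+1]^d$. We consider two kinds of data for a target $e^*$.
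\begin{itemize}
\item A \emph{designed dataset of precision $P$} gives $e^*(\mathbf x_i)$ to within $2^{-P}$, at inputs that may depend on the vocabulary but not on $e^*$. Values that are undefined or exceed $2^P$ in modulus may be reported arbitrarily.
\item A \emph{random dataset} consists of independent uniform inputs $\mathbf x_i\in\mathcal X$ and outputs $e^*(\mathbf x_i)+\nu_i$. The noise variables $\nu_i$ are independent of each other and of everything else, with mean zero and variance at most one.
\end{itemize}

No data can distinguish $g+h$ from $h+g$, so exact recovery must allow such rearrangements. Give the unit with token $k$ a formal output variable $y_k$. The argument of a unary node is an arithmetic formula $R(\mathbf y)$ in the outputs of the nearest units below it. Likewise, the whole expression is an arithmetic formula $R_0(\mathbf y)$ in the outputs of its topmost units. We call these formulas \emph{blocks}. Each block is \emph{read-once}, meaning that no $y_k$ occurs in it twice. The \emph{arity} of an expression is the largest number of variables in a block.

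\begin{definition}[Equivalence]\label{def:equiv}
The \emph{rule} of token $k$ is $\rho_k=x_j$ if it marks a leaf $x_j$, and $\rho_k=u(R(\mathbf y))$ if it marks a unary node $u$ with block $R$. The root rule is $\rho_0=R_0(\mathbf y)$. Two expressions are \emph{equivalent}, written $g\equiv g'$, if they use the same tokens and their corresponding rules are equal as functions. To \emph{recover} $e^*$ is to output an equivalent expression.
\end{definition}

A block depends on each of its variables, because every partial derivative is a product of nonzero rational functions. Equivalent expressions therefore have the same leaves, size and arity. They have the same value wherever both are defined. Replacing a subtree by an equivalent one preserves equivalence.

\section{Theoretical Analysis on the Verifiability of Subtrees}\label{sec:probe}

\begin{definition}[Probe]
A \emph{probe} is a subtree $((h\times\ell_2)+\ell_3)\div\ell_1$ in which $\ell_1,\ell_2,\ell_3$ are leaves with distinct variables. The subtree $h$ is its \emph{payload}. If $\ell_i=a_{k_i}x_{j_i}+b_{k_i}$, its \emph{address} is $\alpha=(k_i,j_i)_{i=1}^3$, and we write $h_\alpha=h$.
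\end{definition}

There are at most $(dK)^3$ possible addresses. Different probes of an expression have different addresses.

We now specify the designed inputs. Draw $\boldsymbol\xi\in[0,1]^d$ and $v\in[0,1]$ uniformly, once for all addresses. Let $\mathbf p_\alpha$ be $\boldsymbol\xi$ with coordinate $j_i$ replaced by $-b_{k_i}/a_{k_i}$ for $i=1,2,3$. For a small $\tau>0$, and with $\mathbf 1_j$ denoting the $j$th coordinate vector, put
\[
\mathbf x_\alpha(t,t')=\mathbf p_\alpha+\tau^2\left(\frac{\mathbf 1_{j_1}}{a_{k_1}}+t\,\frac{\mathbf 1_{j_2}}{a_{k_2}}+t'\,\frac{\mathbf 1_{j_3}}{a_{k_3}}\right).
\]
At this input, a probe with address $\alpha$ has the value $t\,h_\alpha+t'$. Define the \emph{readout}
\begin{equation}\label{eq:readout}
z_\alpha=\frac{e^*(\mathbf x_\alpha(\tau,v))-e^*(\mathbf x_\alpha(0,v))}{e^*(\mathbf x_\alpha(0,v+\tau))-e^*(\mathbf x_\alpha(0,v))},
\end{equation}
with $z_\alpha=0$ if the quotient is undefined. We also add a \emph{root address} $\emptyset$, which has no tokens, and set $\mathbf p_\emptyset=\boldsymbol\xi$, $h_\emptyset=e^*$ and $z_\emptyset=e^*(\boldsymbol\xi)$.

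If $e^*$ has a probe at $\alpha$, then $z_\alpha$ is close to $h_\alpha(\mathbf p_\alpha)$ (Lemma~\ref{lem:readout}). With high probability, this value distinguishes $h_\alpha$ from all inequivalent candidates (Lemma~\ref{lem:sep}). At other addresses the readout may be meaningless. The usefulness of the readouts depends on how much of the tree lies between neighboring probes.

\begin{definition}[Width]
Given a set of probes of an expression, cut the edge above each of their payloads and leave a placeholder leaf in its place. The resulting trees are called \emph{pieces}. The \emph{width} of the expression is the largest size of a piece when all of its probes are used.
\end{definition}

\begin{theorem}\label{thm:width}
There is a constant $C$, depending only on $\lambda$, such that with probability at least $1-1/n$ a random template with $n$ operators has width at most $C\log n$, arity at most $C\log n$, and height at most $C\sqrt{n\log n}$.
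\end{theorem}

The reason is that the generator is a conditioned critical branching process. Cutting it at any fixed positive rate makes it subcritical. All proofs are given in Appendix~\ref{sec:proofs}.

\section{Can Test-time Strategies Eliminate Reproduction Bias?}

\subsection{Test-time Strategy}

\emph{Probe decoding} takes a set $\mathcal A\ni\emptyset$ of addresses with their readouts, a size bound $s$, an arity bound $r$, a piece size $W$, and a tolerance $\varepsilon$. It maintains a pool with one slot for each address. All slots are initially empty.

\begin{enumerate}
\item Repeat the following for $s$ rounds, for every $\alpha\in\mathcal A$ whose slot is empty.
\begin{enumerate}
\item \emph{Propose.} Enumerate all labelled trees with at most $W$ nodes, with all choices of tokens, in which a leaf may also be a placeholder pointing to a filled slot. Substitute the stored expressions for the placeholders.
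\item \emph{Filter.} Keep a candidate only if its tokens are distinct, it avoids the tokens of $\alpha$, its size is at most $s$, and its arity is at most $r$.
\item \emph{Verify.} Evaluate each remaining candidate at $\mathbf p_\alpha$ in interval arithmetic. Store in slot $\alpha$ the first one whose enclosure lies in $[z_\alpha-\varepsilon/2,\,z_\alpha+\varepsilon/2]$, if there is one.
\end{enumerate}
\item Return the expression in slot $\emptyset$, if any.
\end{enumerate}

The strategy does not need to know which addresses occur in the target. A meaningless readout occupies at most one slot, so it cannot make the pool grow out of control.

\subsection{Results}

The first result holds for all expressions of a given width simultaneously.

\begin{theorem}[Recovery from designed inputs]\label{thm:main}
Let $K\ge s\ge w\ge1$ and $\delta\in(0,1/2]$, and suppose that Assumption~\ref{as:vocab} holds. There are $\varepsilon$, $\tau$ and $P=O(s^4\log(dK\phi/\delta))$ such that the following holds with probability at least $1-\delta$ over the vocabulary and $(\boldsymbol\xi,v)$. For every expression $e^*$ of size at most $s$ and width at most $w$, probe decoding recovers $e^*$ from a designed dataset of at most $3(dK)^3+1$ points and precision $P$. It uses $(dK)^{O(w)}\poly(P)$ bit operations.
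\end{theorem}

Taking $s=2n+1$ and $\delta=1/n$, and applying Theorem~\ref{thm:width}, gives our main conclusion.

\begin{theorem}[Almost every expression is recoverable]\label{thm:random}
Under Assumption~\ref{as:vocab}, let $K\ge2n+1$, and let $d$, $K$ and $\log\phi$ be at most polynomial in $n$. Let $e^*$ be a random template with $n$ operators, marked with distinct tokens in any way. With probability at least $1-2/n$, probe decoding recovers $e^*$ in time $n^{O(\log n)}$ from a designed dataset of polynomial size and polynomial precision.
\end{theorem}

\paragraph{Comparison with reproduction.}
Every node has at least two equally likely labels, so each template has probability at most $2^{-n}$. A model that only copies from a training set $E_{\rm templ}$ therefore outputs the target's template with probability at most $|E_{\rm templ}|\,2^{-n}$, whatever its beam size. Now condition the template to lie outside $E_{\rm templ}$, as in the \texttt{not\_included} test of \citet{sato}. For any training set of at most $2^{n-1}$ templates, probe decoding still succeeds with probability at least $1-4/n$.

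Moreover, the proposal step uses only templates with $O(\log n)$ nodes, and for fixed $d$ there are polynomially many of them. A model that can do nothing but copy these small templates is thus an adequate source of proposals. Token search and verification do the rest.

\paragraph{Random inputs and noise.}
Designed inputs and accurate outputs are not needed to beat exponential search.

\begin{theorem}[Random datasets]\label{thm:passive}
Under Assumption~\ref{as:vocab}, fix $d$, let $K\ge2n+1$, and let $K$ and $\phi$ be at most polynomial in $n$. Let $e^*$ be a random template with $n$ operators, marked with distinct tokens, all chosen independently of the vocabulary. There is an algorithm that uses $\exp(O(\sqrt n\log^4n))$ time and samples from a random dataset, and with probability $1-O(1/n)$ returns:
\begin{enumerate}
\item a list of $\exp(O(\sqrt n\log n))$ expressions of size at most $2n+1$, one of which is equivalent to $e^*$;
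\item a member $\hat e$ of the list such that $|\hat e-e^*|\le2^{-\sqrt n}$ on at least a $1-1/n$ fraction of $\mathcal X$.
\end{enumerate}
\end{theorem}

\paragraph{Other operators.}
With nested exponentials, even the value of the target may be too long to write down. For general operators we therefore count candidate expressions, which is also the cost measure of \citet{shojaee} and \citet{sato}.

\begin{theorem}[General unary operators]\label{thm:general}
Let $\mathcal O_{\rm un}$ be any finite nonempty set of nonconstant functions that are meromorphic on $\mathbb C$ and real on $\mathbb R$ away from their poles. Call expressions equivalent if they are equal as functions of the inputs and the vocabulary entries. Suppose that the data and all evaluations are exact. Then, for suitable $\varepsilon,\tau>0$ independent of the target, the recovery guarantees of Theorems~\ref{thm:main} and~\ref{thm:random} hold with $(dK)^{O(w)}$ and $n^{O(\log n)}$ candidate evaluations, respectively.
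\end{theorem}

\section{Conclusion}

We showed that random expression trees reveal the values of enough of their subtrees to be rebuilt one small piece at a time. Test-time computation can therefore reach almost every expression at quasi-polynomial cost, with no help from having seen it during training.

The results have three limitations. First, the constants must come from a known vocabulary in general position, and we do not solve the problem with unknown real constants. Second, probes need three variables and the operators $+$, $\times$ and $\div$, so the simplified experimental grammar of \citet{sato}, which omits multiplication and division, is not covered. Third, a six-node pattern is rare, so the hidden constants are very large. The theorems concern asymptotic complexity and do not give a competitive method at current benchmark sizes. Finding more frequent probes and handling unknown constants are natural next steps.

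\appendix
\section{Theoretical Background and Proof}\label{sec:proofs}

We first collect estimates on the intermediate values of an expression. We then prove that one value identifies a subtree, that probes reveal this value, and that random trees have small width. The recovery theorems follow from these three facts.

\subsection{Preliminary}

Throughout, $s$, $H$ and $r\le s$ are upper bounds on size, height and arity. Constants in the lemmas depend only on $A$, and $\|\cdot\|$ is the maximum norm. On $\mathcal X$, every unit output has modulus at most $B=A(A^2+2)$.

Call a random vector $\mathbf Y$ \emph{diffuse} if each coordinate lies in $[-B,B]$ and has density at most $\phi$ conditionally on the preceding coordinates. Subsequences of a diffuse vector are diffuse, and so is the concatenation of two independent copies.

\begin{lemma}[Anti-concentration]\label{lem:small}
For a sufficiently large constant $C_0$, put $\kappa(q)=(q/(2s\phi))^{C_0r^2}$. Let $\mathbf Y$ be diffuse, let $R,R'$ be read-once arithmetic formulas in at most $r$ of its coordinates each, and let $q\in(0,1)$.
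\begin{enumerate}
\item[(i)] With probability at least $1-q$, we have $\kappa(q)\le|R(\mathbf Y)|\le1/\kappa(q)$.
\item[(ii)] If $S\in\{R,\,R+R',\,R-R'\}$ is not the zero function, then for every $c\in\mathbb R$,
\[
\Pr[\dist(S(\mathbf Y),\,c+\pi\mathbb Z)<\kappa(q)]\le q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (polynomials).}
Let $Q$ be a nonzero integer polynomial in $m$ coordinates, of degree at most two in each. For $\eta\le1$,
\[
\Pr[|Q(\mathbf Y)|<\eta^{2m}]\le4m\phi\eta .
\]
This follows by the usual Schwartz--Zippel induction. As a polynomial in its last variable, $Q$ is its leading coefficient times a monic polynomial of degree at most two. The monic factor has modulus at least $\eta^2$ unless the last variable is within $\eta$ of a root, which has conditional probability at most $4\phi\eta$.

\textbf{Step 2 (formulas).}
Let $T\not\equiv0$ be a signed sum of at most four read-once formulas, each in at most $r$ variables, with no variable occurring more than twice in total. Clearing denominators recursively gives $T=Q_1/Q_2$. Here $Q_1,Q_2$ are nonzero integer polynomials of degree at most two in each variable. By induction, the numerator and denominator of a formula with $m$ leaves have modulus at most $(2B)^m/2$ when the variables lie in $[-B,B]$. Applying Step 1 to both polynomials gives
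\begin{equation}\label{eq:T}
\Pr\bigl[|T(\mathbf Y)|\notin[\kappa_1(q),1/\kappa_1(q)]\bigr]\le q,
\qquad \kappa_1(q)=\Bigl(\frac{q}{32r\phi}\Bigr)^{8r}(2B)^{-4r}.
\end{equation}
This proves (i).

\textbf{Step 3 ($S$ is not constant).}
Substitute $y_k=t^{\gamma_k}$, with the $\gamma_k$ linearly independent over $\mathbb Q$, and let $t\to\infty$. By induction, every read-once formula is asymptotic to $\pm t^\gamma$, where $\gamma$ is a nonempty signed sum of some of its own exponents. There is no cancellation, because sibling subformulas have disjoint variables. The modulus of the formula therefore tends to $0$ or to $\infty$.

The exponent $\gamma$ is computed from the $\gamma_k$ by a read-once formula in $\max$, $+$ and $-$. It is thus continuous and takes every real value, so we can choose the $\gamma_k$ with $R\to0$. If $S$ were constant, taking the limit would show that this constant is zero, contrary to the hypothesis.

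\textbf{Step 4 (proof of (ii)).}
Let $\mathbf Y'$ be an independent copy of $\mathbf Y$. By Step 3, estimate \eqref{eq:T} applies to $S(\mathbf Y)-S(\mathbf Y')$. For every $c'\in\mathbb R$ and $\kappa>0$,
\[
\Pr[|S(\mathbf Y)-c'|<\kappa]^2\le\Pr[|S(\mathbf Y)-S(\mathbf Y')|<2\kappa].
\]
Outside an event of probability $q/2$, we have $|S(\mathbf Y)|\le Z:=2/\kappa_1(q/4)$. At most $2Z$ points of $c+\pi\mathbb Z$ lie within distance one of $[-Z,Z]$. If $2\kappa\le\kappa_1((q/(4Z))^2)$, each of them is approached to within $\kappa$ with probability at most $q/(4Z)$. The value $\kappa=\kappa(q)$ satisfies this condition when $C_0$ is large enough.
\end{proof}

We enlarge $C_0$ so that $1/\kappa(q)\ge A\phi/q$. For $M\ge A$, an expression is \emph{$M$-tame} at $\mathbf x$ if every node has a value of modulus in $[1/M,M]$, and every unary node $u$ with argument $\theta$ satisfies $|u'(\theta)|\ge1/M$.

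\begin{lemma}[Tameness]\label{lem:tame}
Fix an expression and a point $\mathbf x\in\mathcal X$. Over the random constants, the expression is almost surely defined at $\mathbf x$, and its unit outputs in post-order form a diffuse vector. If $M\ge2/\kappa(q)$, it is $M$-tame with probability at least $1-2sq$. The same holds if one leaf instead outputs an independent uniform $v\in[0,1]$.
\end{lemma}

\begin{proof}
The output of unit $k$ contains the additive term $b_k$, which is independent of its other term and of all earlier outputs. Every denominator is a read-once formula in earlier outputs, so it is almost surely nonzero by Lemma~\ref{lem:small}(i). The first two claims follow by induction.

Next apply part (i) to the value of each node and part (ii) to the argument of each unary node. The bound follows from $|\sin\theta|\ge\frac12\dist(\theta,\pi\mathbb Z)$ and its analogue for the cosine. The variable $v$ has density $1\le\phi$, so the same argument covers the last claim.
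\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Consider an $M$-tame tree of height at most $H$, and put $L=(5M^3)^{H+1}$. Let $G(\boldsymbol\zeta)$ be the value of the root when $\zeta_i$ is added to the output of each node $i$. Every partial derivative of $G$ at $\mathbf 0$ has modulus at least $1/L$. For $\|\boldsymbol\zeta\|\le1/(2L)$,
\begin{gather*}
|G(\boldsymbol\zeta)-G(\mathbf 0)|\le L\|\boldsymbol\zeta\|,\qquad
|\nabla G(\mathbf 0)\cdot\boldsymbol\zeta|\le L\|\boldsymbol\zeta\|,\\
|G(\boldsymbol\zeta)-G(\mathbf 0)-\nabla G(\mathbf 0)\cdot\boldsymbol\zeta|\le2L^2\|\boldsymbol\zeta\|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
A partial derivative is a product of at most $H$ local derivatives along a path, each of modulus at least $M^{-3}$. This gives the first claim.

Now allow complex perturbations. If the children of a node move by at most $t\le1/(2M)$, the result of its operation moves by at most $4M^3t$, the worst case being division. By induction, if $\|\boldsymbol\zeta\|\le1/L$, a node of height $i$ moves by at most $(5M^3)^i\|\boldsymbol\zeta\|\le1/(2M)$. Hence $G$ is holomorphic on this polydisc and $|G-G(\mathbf 0)|\le1$ there. The three inequalities follow from the Schwarz lemma and the Cauchy estimates on the complex line through $\boldsymbol\zeta$.
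\end{proof}

\subsection{One Value Identifies a Subtree}

\begin{lemma}[Separation]\label{lem:sep}
There is a constant $C_1$ with the following property. Let $g\not\equiv g'$ be expressions of size at most $s$ and arity at most $r$, and let $g$ have height at most $H$. Fix $\mathbf x\in\mathcal X$ whose coordinates are pairwise at least $1/M$ apart. If $q\in(0,1)$ and $\varepsilon\le\kappa(q)^{C_1}L^{-8}$, then
\[
\Pr\bigl[g\text{ is $M$-tame at }\mathbf x\text{ and }|g(\mathbf x)-g'(\mathbf x)|\le\varepsilon\bigr]\le3q .
\]
\end{lemma}

\begin{proof}
Denote the event by $\mathcal E$. Each smallness condition on $\varepsilon$ used below holds when $C_1$ is large enough.

\textbf{Step 1 (varying one unit).}
Fix a token $k$ of $g$, all other constants, and a number $c$. Let $\mathcal T$ be the set of $y\in[-B,B]$ such that, when unit $k$ outputs $y$, the tree $g$ is $M$-tame and its value is within $\varepsilon$ of $c$.

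Suppose that $y,y+t\in\mathcal T$ and $|t|\le1/(4L^3)$. Lemma~\ref{lem:stable} gives $2\varepsilon\ge|t|/L-2L^2t^2\ge|t|/(2L)$, so $|t|\le4L\varepsilon$. Covering $[-B,B]$ by at most $9BL^3$ intervals of length $1/(4L^3)$, we obtain
\begin{equation}\label{eq:level}
\operatorname{Leb}(\mathcal T)\le36BL^4\varepsilon .
\end{equation}
If some token $k$ of $g$ does not occur in $g'$, condition on everything except $b_k$ and take $c=g'(\mathbf x)$. Then $\Pr[\mathcal E]\le36B\phi L^4\varepsilon\le q$. We may therefore assume that every token of $g$ occurs in $g'$.

\textbf{Step 2 (all shared units nearly agree).}
Write the outputs of unit $k$ in $g$ and $g'$ as
\[
y_k=a_kU_k+b_k,\qquad y_k'=a_kU_k'+b_k .
\]
Condition on all vocabulary entries except the $k$th. Tokens are distinct within each expression, so this fixes $U_k$ and $U_k'$. Also, $g'(\mathbf x)$ becomes a function of $y_k'$ alone, while the value and the tameness of $g$ depend on $y_k$ alone.

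If $|U_k-U_k'|>\sqrt\varepsilon$, the pair $(y_k,y_k')$ has joint density at most $\phi^2/\sqrt\varepsilon$. Apply \eqref{eq:level} for each value of $y_k'\in[-B,B]$ and integrate. This gives
\[
\Pr\bigl[\mathcal E\text{ and }|U_k-U_k'|>\sqrt\varepsilon\bigr]\le72B^2\phi^2L^4\sqrt\varepsilon\le q/s .
\]
Thus, outside an event of probability $q$, the event $\mathcal E$ implies $|U_k-U_k'|\le\sqrt\varepsilon$ and $|y_k-y_k'|\le A\sqrt\varepsilon$ for every token $k$ of $g$.

In that case, apply Lemma~\ref{lem:stable} to each block of $g$. Replacing $\mathbf y$ by $\mathbf y'$ changes its value by at most $AL\sqrt\varepsilon$. Since $\sin$ and $\cos$ are $1$-Lipschitz, the rules of the two expressions satisfy
\begin{equation}\label{eq:rules}
|\rho_k(\mathbf y')-\rho_k'(\mathbf y')|\le\varepsilon':=2AL\sqrt\varepsilon
\end{equation}
for $k=0$ and for every token $k$ of $g$.

\textbf{Step 3 (different rules rarely agree).}
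For one of these $k$, the functions $\rho_k$ and $\rho_k'$ differ. Otherwise, following the rules down from the root would show that $g'$ has no further tokens, and so $g\equiv g'$. Fix such a $k$. The vector $\mathbf y'$ is diffuse by Lemma~\ref{lem:tame}. We have $3\sqrt{\varepsilon'}<\kappa(q)$ and $\varepsilon'<1/M$. It remains to show that \eqref{eq:rules} has probability at most $2q$.

If $k=0$, apply Lemma~\ref{lem:small}(ii) to $R_0-R_0'$. If both rules are input variables, \eqref{eq:rules} is impossible by the hypothesis on $\mathbf x$.

For the other cases, write a unary rule as $\cos(R-\sigma)$ with $\sigma\in\{0,\pi/2\}$. The product formula for a difference of cosines gives
\[
|\cos\theta-\cos\theta'|\ge\frac{2}{\pi^2}\dist(\theta+\theta',2\pi\mathbb Z)\dist(\theta-\theta',2\pi\mathbb Z).
\]
If the left side is at most $\varepsilon'$, one of $\theta\pm\theta'$ is therefore within $3\sqrt{\varepsilon'}$ of $2\pi\mathbb Z$.

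If one rule is $x_j$ and the other is $\cos(R-\sigma)$, take $\theta=R-\sigma$ and choose a constant $\theta'$ such that $\cos\theta'$ is the point of $[-1,1]$ nearest to $x_j$. Two applications of Lemma~\ref{lem:small}(ii) with $S=R$ give the bound.

If both rules are unary, take $\theta=R-\sigma$ and $\theta'=R'-\sigma'$. For a sign such that $R\pm R'$ is not the zero function, Lemma~\ref{lem:small}(ii) bounds the corresponding event by $q$. If $R\pm R'$ is the zero function, then $\theta\pm\theta'$ is a constant in $\{0,\pm\pi/2,-\pi\}$. This constant is nonzero because the rules differ, so the corresponding event is impossible.
\end{proof}

\subsection{Probes Reveal Subtree Values}

An \emph{admissible answer} at $\mathbf x$ is a number within $\tau^2$ of a convex combination of values of $e^*$ at points within $\tau^4$ of $\mathbf x$. The \emph{outer tree} of a probe is $e^*$ with the entire probe replaced by a leaf that outputs $v$.

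\begin{lemma}[Readout]\label{lem:readout}
There is a constant $C_2$ with the following property. Suppose that $e^*$ has height at most $H$ and a probe at $\alpha$, whose payload and outer tree are $M$-tame at $\mathbf p_\alpha$. If $\tau\le1/(C_2L^5)$ and \eqref{eq:readout} is computed from admissible answers, then
\[
|z_\alpha-h_\alpha(\mathbf p_\alpha)|\le C_2L^5\tau .
\]
An admissible answer at a point where $e^*$ is $M$-tame is also within $C_2L^5\tau$ of the true value.
\end{lemma}

\begin{proof}
Put $c=h_\alpha(\mathbf p_\alpha)$, so $|c|\le M$. Let $(t,t')$ be one of $(0,v)$, $(\tau,v)$ and $(0,v+\tau)$, and let $\mathbf x$ be within $\tau^4$ of $\mathbf x_\alpha(t,t')$. At $\mathbf x$,
\[
\ell_1=\tau^2(1+O(\tau^2)),\qquad \ell_2=\tau^2(t+O(\tau^2)),\qquad \ell_3=\tau^2(t'+O(\tau^2)).
\]
Every other leaf is within $O(\tau^2)$ of its value at $\mathbf p_\alpha$. By Lemma~\ref{lem:stable}, $h_\alpha(\mathbf x)=c+O(L\tau^2)$. The probe therefore has the value $v+\Delta+O(L\tau^2)$, where $\Delta$ is $0$, $c\tau$ or $\tau$ in the three cases.

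Apply Lemma~\ref{lem:stable} to the outer tree. Let $G_0$ be its value at $\mathbf p_\alpha$, and let $\omega$ be its derivative with respect to the new leaf. Then $|\omega|\ge1/L$ and
\[
e^*(\mathbf x)=G_0+\omega\Delta+O(L^2\tau^2)+O(L^2M^2\tau^2)=G_0+\omega\Delta+O(L^3\tau^2).
\]
Admissible answers satisfy the same estimate. Hence
\[
z_\alpha=\frac{c+O(L^4\tau)}{1+O(L^4\tau)}=c+O(L^5\tau).
\]
The last claim follows directly from Lemma~\ref{lem:stable}.
\end{proof}

\subsection{Random Trees Have Small Width}

We use Theorem 1.2 of \citet{addario}. It states that for a Galton--Watson tree with offspring mean one and finite positive variance, conditioned to have $m$ nodes, the height is at least $t$ with probability at most $Ce^{-ct^2/m}$. The constants $C,c>0$ depend only on the offspring distribution.

\begin{proof}[Proof of Theorem~\ref{thm:width}]
\textbf{Step 1 (branching process).}
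Choose $\mu_0=\mu_2\in(0,1/2)$ and $\mu_1=1-2\mu_0$ such that $\mu_1/\mu_0^2=\lambda$. Consider the Galton--Watson tree in which a node has $i$ children with probability $\mu_i$, and label its nodes independently and uniformly. The offspring mean is one.

A shape with $n_1$ unary nodes and $n_2=n-n_1$ binary nodes has probability $\mu_0^{2n+1}\lambda^{n_1}$. Conditioning on $n$ internal nodes therefore gives our generator. Put $m=n+n_2+1$. By the cycle lemma, the counts $(n_1,n_2)$ have probability
\[
\frac1m\binom{m}{n_2+1,\,n_1,\,n_2}\mu_0^{n_2+1}\mu_1^{n_1}\mu_2^{n_2}.
\]
For $n_2=\lfloor n\mu_2/(\mu_1+\mu_2)\rfloor$, the three counts are within $O(1)$ of $m\mu_0$, $m\mu_1$ and $m\mu_2$. Stirling's formula then shows that the conditioning event has probability $\Omega(n^{-2})$.

\textbf{Step 2 (one piece).}
Explore the unconditioned tree depth-first, visiting right children before left children. The six nodes of a probe are then revealed consecutively, immediately before its payload, as the word
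\[
\div,\ \text{leaf},\ +,\ \text{leaf},\ \times,\ \text{leaf}
\]
with three distinct variables. Whenever a probe has been revealed, skip its payload. The revealed symbols are independent and identically distributed, and we extend the sequence with further independent symbols after the exploration ends.

A skip can only follow a leaf that is the right child of a $\times$ node, so it cannot happen in the interior of this word. Every occurrence of the word during the exploration is therefore a probe and causes a skip. Six given consecutive symbols form the word with probability at least $\beta=\frac29(\mu_0\mu_2/4)^3$.

Split the symbols into groups of six. For each group, take its total number of children minus six, and subtract one more if the group is the word. These variables are independent, lie in $[-7,6]$, and have mean at most $-\beta$. If more than $6t$ nodes are revealed, some node is still waiting after $t$ groups, so the first $t$ variables have a nonnegative sum. By Hoeffding's inequality, this has probability at most $\exp(-2\beta^2t/169)$. The top piece has at most twice as many nodes as are revealed. Its size thus has an exponential tail, uniformly in $d$.

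\textbf{Step 3 (all pieces and blocks).}
When a block is explored, the number of waiting nodes rises by one at a binary node and falls by one otherwise. The drift is $2\mu_2-1<0$, so the number of variables of a block also has an exponential tail.

For each $i\le2n+1$, conditionally on the $i$th node in depth-first order existing, its subtree is a fresh Galton--Watson tree. Take a union bound over $i$ and divide by the probability from Step 1. For large $C$, the width or the arity exceeds $C\log n$ with probability at most $1/(2n)$.

\textbf{Step 4 (height).}
By the cited theorem, the unconditioned tree has at most $2n+1$ nodes and height at least $t$ with probability $O(e^{-ct^2/(2n+1)})$. Divide by the probability from Step 1 and take $t=C\sqrt{n\log n}$. For large $C$, the result is at most $1/(2n)$.
\end{proof}

\subsection{Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
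The first three steps are stated in a general form, so that they also apply to Theorem~\ref{thm:passive}.

\textbf{Step 1 (parameters).}
Call an expression \emph{eligible} if its size is at most $s$ and its arity is at most $r$. Counting prefix strings shows that there are at most $N=(3dK)^{s+1}$ eligible expressions. Independently of the vocabulary, fix:
\begin{itemize}
\item an eligible target $e^*$ of height at most $H$;
\item a set $\mathcal P$ of its probes whose pieces have at most $W$ nodes;
\item a family $\mathcal L$ of at most $\Lambda$ eligible expressions.
\end{itemize}
Call $\emptyset$ and the addresses of $\mathcal P$ \emph{true}. There are at most $s$ true addresses. Set
\begin{gather*}
M=\frac{2}{\kappa(\delta/(20s^2d^2))},\qquad
M'=\frac{2}{\kappa(\delta/(6s^2N))},\qquad L=(5M^3)^{H+1},\\
\varepsilon=\kappa\bigl(\delta/(9s\Lambda)\bigr)^{C_1}L^{-8},\qquad
\tau=\frac{\varepsilon}{4C_2L^5}.
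\end{gather*}
These numbers depend only on the numerical bounds, and not on the target.

\textbf{Step 2 (good event).}
With probability at least $1-\delta$, the following hold for every true address $\alpha$.
\begin{enumerate}
\item[(E1)] The coordinates of $\mathbf p_\alpha$ are pairwise at least $1/M$ apart. The expression $h_\alpha$ is $M$-tame at $\mathbf p_\alpha$, and so is the outer tree if $\alpha\ne\emptyset$.
\item[(E2)] If $g\in\mathcal L$ avoids the tokens of $\alpha$ and $g\not\equiv h_\alpha$, then $|g(\mathbf p_\alpha)-h_\alpha(\mathbf p_\alpha)|>\varepsilon$.
\item[(E3)] Every eligible expression that avoids the tokens of $\alpha$ is $M'$-tame at $\mathbf p_\alpha$.
\end{enumerate}
To see this, note that $\mathbf p_\alpha$ depends only on $\boldsymbol\xi$ and on the tokens of $\alpha$. None of the trees in (E1)--(E3) uses these tokens. We may therefore condition on $\mathbf p_\alpha$ and apply the lemmas at a fixed point.

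The coordinates of $\mathbf p_\alpha$ are independent with densities at most $A\phi$. Two of them are closer than $1/M$ with total probability at most $d^2A\phi/M$. Together with Lemma~\ref{lem:tame}, a union bound shows that each of (E1) and (E3) fails with probability at most $\delta/3$. By Lemma~\ref{lem:sep}, the probability that (E1) holds and (E2) fails is at most $s\Lambda\cdot3\delta/(9s\Lambda)=\delta/3$.

\textbf{Step 3 (correctness).}
Assume the good event, and suppose that the readouts at true addresses are computed from admissible answers. Lemma~\ref{lem:readout} gives $|z_\alpha-h_\alpha(\mathbf p_\alpha)|\le\varepsilon/4$ at these addresses.

Use interval arithmetic with $O(s\log M'+\log(1/\varepsilon))$ bits. Reject a candidate if a denominator's enclosure contains zero or if any enclosure leaves $[-2M',2M']$. By (E3) and the error recursion in the proof of Lemma~\ref{lem:stable}, every candidate at a true address receives an enclosure of length at most $\varepsilon/4$. At a true address $\alpha$ we thus have two properties.
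\begin{itemize}
\item Every candidate equivalent to $h_\alpha$ passes the test.
\item A passing candidate is within $3\varepsilon/4$ of $h_\alpha(\mathbf p_\alpha)$. If it is equivalent to a member of $\mathcal L$, then (E2) shows that it is equivalent to $h_\alpha$.
\end{itemize}

Suppose that $\mathcal A$ contains the true addresses, and that every candidate tested at a true address is equivalent to a member of $\mathcal L$. Then true slots only receive correct entries. Once the slots of the pieces directly below the top piece of $h_\alpha$ are filled, the next round proposes that piece with placeholders pointing to those slots, unless slot $\alpha$ is already filled. This candidate is equivalent to $h_\alpha$, so it survives the filter and passes the test. By induction on the tree of pieces, all true slots are filled correctly within $s$ rounds. In particular, the output is equivalent to $e^*$.

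\textbf{Step 4 (all targets).}
Take $H=r=s$ and $W=w$. Let $\mathcal P$ consist of all probes of the target, let $\mathcal A$ consist of all addresses, and let $\mathcal L$ consist of all eligible expressions, with $\Lambda=N$. The condition in Step 3 then holds regardless of what the other slots contain.

Replace $\delta$ by $\delta/N$ and take a union bound over the targets. This gives
\[
\log M,\ \log M'=O(s^3\log(dK\phi/\delta)),\qquad \log(1/\tau)=O(s^4\log(dK\phi/\delta)).
\]
Round the inputs to dyadic points within $\tau^4$, and choose $P$ with $2^{-P}\le\tau^2$. The inputs lie in $\mathcal X$, and the data at true addresses are admissible answers. The algorithm generates at most $s|\mathcal A|(3dK+|\mathcal A|)^{w+1}=(dK)^{O(w)}$ candidates. Each costs $\poly(P)$ bit operations.
\end{proof}

\subsection{Random Datasets}

The precision in Theorem~\ref{thm:main} is too high to be reached by averaging random samples. We lower it by guessing a small set of true addresses, which makes the family $\mathcal L$ small.

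\begin{proof}[Proof of Theorem~\ref{thm:passive}]
Put $s=2n+1$ and $\delta=s^{-3}$. Condition on a target that satisfies Theorem~\ref{thm:width}. We may take $w,r=O(\log s)$ and $H=\Theta(\sqrt{s\log s})$.

\textbf{Step 1 (a small set of probes).}
Process the pieces from the bottom up. Merge each piece into its parent unless, after earlier merges, it contains at least $\sqrt s$ nodes of $e^*$. At most $\sqrt s$ cuts remain, and we let $\mathcal P$ be the corresponding probes. Each original piece has at most $w$ children, so the new pieces have size at most $W=\lceil w+(w+1)\sqrt s\,\rceil$.

Let $\mathcal L$ consist of the eligible expressions obtained from trees with at most $W$ nodes by replacing their placeholders with subtrees $h_\alpha$ at true addresses. We can take $\log\Lambda=O(\sqrt s\log^2s)$. The parameters of the preceding proof then satisfy
\[
\log M=O(\log^3s),\qquad \log L=O(\sqrt s\log^{7/2}s),\qquad \log(1/\tau)=O(\sqrt s\log^4s).
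\]
For large $n$ we also have $\varepsilon\le2^{-\sqrt n}$. The working precision of the interval arithmetic remains polynomial.

\textbf{Step 2 (answers from samples).}
We need answers at polynomially many points: the designed inputs, and $s^2$ validation points drawn independently and uniformly from $\mathcal X$. At each point, average the outputs of the samples within distance $\tau^4/2$.

Take $\lceil\tau^{-5d-5}\rceil$ samples. By a Chernoff bound, with probability $1-O(1/s)$ every such neighborhood contains at least $\tau^{-5}$ of them. By Chebyshev's inequality, each average of the noise then exceeds $\tau^2/2$ in modulus with probability at most $4\tau$. Hence all answers are admissible with probability $1-O(1/s)$. The factors $1/2$ leave room for rounding the data.

\textbf{Step 3 (the list).}
Run probe decoding for every set $\mathcal A$ consisting of $\emptyset$ and at most $\sqrt s$ other addresses, and list the outputs. There are $\exp(O(\sqrt s\log s))$ runs, each taking time $\exp(O(\sqrt s\log^2s))$.

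In one run, $\mathcal A$ is exactly the set of true addresses. As long as all entries of this run are correct, every candidate is equivalent to a member of $\mathcal L$. On the good event, the next stored entry is then correct as well. By induction, the condition in Step 3 of the preceding proof holds throughout the run, and the run recovers $e^*$.

\textbf{Step 4 (selection).}
By Lemma~\ref{lem:tame}, with probability $1-O(1/s)$, the target is $M$-tame and all eligible expressions are $M'$-tame at every validation point. The answers there are within $\varepsilon/4$ of the true values by Lemma~\ref{lem:readout}.

Return a list member whose enclosure is within $\varepsilon/2$ of the answer at every validation point. The member equivalent to $e^*$ qualifies. The validation points are independent of the list. A member that differs from $e^*$ by more than $\varepsilon$ on more than a $1/s$ fraction of $\mathcal X$ therefore escapes all of them with probability at most $(1-1/s)^{s^2}\le e^{-s}$. A union bound over the list completes the proof.
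\end{proof}

\subsection{General Unary Operators}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Step 1 (a common domain).}
Regard the inputs, the vocabulary entries and $v$ as complex variables, and treat $v$ as a further offset. Any finite family of expressions and outer trees is holomorphic on a connected open set that contains almost every real point. To construct this set, add the nodes one at a time.

Inductively, the derivative of a subtree with respect to any of its offsets is a product of local derivatives, none of which vanishes identically. Every subtree is therefore nonconstant. The zeros of a denominator, and the points where an argument meets a pole of its operator, thus form proper analytic subsets. Removing such a subset keeps the domain connected and removes only a null set of real points.

\textbf{Step 2 (equivalence).}
By Step 1, equivalent expressions use the same tokens. The ratio $\partial_{a_k}g/\partial_{b_k}g$ is an input variable if $k$ marks a leaf, and it depends on some offset otherwise. Equivalent expressions therefore also have the same leaves and the same size. Substitution preserves equivalence. We take $r=s$, so the arity filter has no effect.

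\textbf{Step 3 (recovery).}
For any address $\alpha$, the point $\mathbf p_\alpha$, the value $v$ and the constants outside $\alpha$ have a joint density. By the identity theorem, the following statements hold almost surely for every target of size at most $s$ and each of its true addresses. All eligible candidates that avoid the tokens of $\alpha$ are defined at $\mathbf p_\alpha$. Those not equivalent to $h_\alpha$ have a different value there. If $\alpha\ne\emptyset$, the outer tree is analytic near $(\mathbf p_\alpha,v)$ and has $\omega\ne0$.

The Taylor expansion in the proof of Lemma~\ref{lem:readout} then gives $z_\alpha\to h_\alpha(\mathbf p_\alpha)$ as $\tau\to0$. There are finitely many targets and candidates. We can thus choose $\varepsilon$ such that all gaps exceed $\varepsilon$ with probability at least $1-\delta/2$, and then $\tau$ such that all true readouts are accurate to $\varepsilon/4$ with probability at least $1-\delta/2$.

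The induction on pieces in the proof of Theorem~\ref{thm:main} now applies, and the number of candidates is still $(dK)^{O(w)}$. The proof of Theorem~\ref{thm:width} does not use the labels of unary nodes, so the statement for random templates follows as well.
\end{proof}

\end{document}
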